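\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xs}{x^{\star}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\eps}{\hat\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{A Short Proof of the Error Bound for Legacy Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Kuruzov and
Murzina on decentralized optimization with departing nodes. In their method,
Legacy Gradient Tracking, a node that leaves passes a quadratic model of its
function to a neighbor. We use one potential, which contracts in every round
and which, after a departure, is at most four times the larger of its old
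value and the anchor error. The proof quotes no convergence theorem, covers
arbitrary departure times, and has explicit constants. It keeps the orders of
the stepsize and of the rate, and needs no longer spacing between departures.
\end{abstract}

\section*{Introduction}

Let each of $n$ nodes in a network hold one summand of the problem
\[
\min_{x\in\R^d}\ F(x)=\sum_{i=1}^n f_i(x).
\]
For smooth, strongly convex summands and a fixed set of nodes, gradient
tracking (GT) solves it at a linear rate \cite{nos,quli}. Kuruzov and Murzina
\cite{km} let nodes leave for good. In their method, Legacy-GT, a departing
node replaces its function by a quadratic model, the \emph{legacy}, built at a
point called the \emph{anchor}. Their main result \cite[Theorem~1]{km} bounds
the distance to the original minimizer by a geometrically decaying term plus
$O((\kappa-1)/n)$ times the sum of the anchor errors, where $\kappa$ is the
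condition number. It also bounds those errors under an adaptive choice of
anchor. Theirs is the only proof we know of.

\textbf{The cost of a departure.}
That proof quotes a Lyapunov function for GT made of three squares: the
distance from the mean iterate to the minimizer, the spread of the iterates
about their mean, and the spread of the trackers about theirs. A departure
moves all three centers. Following them takes a four-step estimate that
depends on the type of anchor, and the resulting recursion is then combined
with a second one for the bias.

Related work on open networks bounds the movement of the minimizer when a
function is added or removed \cite{hr}, or proves convergence to a
neighborhood of the current minimizer when membership changes cause bounded
perturbations \cite{tao}. There the departed functions are discarded.

Several of our ingredients are known. Lemma~\ref{lem:sur} is from \cite{km}
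and is reproved here. We also keep from \cite{km} the alternation of
contractions and jumps, a dwell-time argument as for switched systems
\cite{hm}. GT has been analyzed through function values in \cite{sds,xkk,ay}.
Scaling the tracker by the stepsize over the spectral gap and measuring it
jointly with the disagreement appears, for example, in \cite{alg}. The
splitting of the mixing matrix in the proof of Lemma~\ref{lem:pot}(b) is that
of Rozenman and Vadhan \cite{rv}.

\textbf{Our approach: values instead of distances.}
Three choices shorten the argument.
\emph{(i)~Uncentered trackers:} we use the plain norm of the trackers, so a
hand-off is handled by the triangle inequality.
\emph{(ii)~Value gap:} we measure optimality by the objective value, which a
legacy changes only by a quadratic remainder. Passing back to distances
usually costs a condition number, but the theorem's own hypothesis
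$k(\kappa-1)\le n$, where $k$ counts the departures, reduces this cost to a
constant.
\emph{(iii)~A maximum in place of a sum:} the jump is controlled by the larger
of the potential and the anchor error, whatever the anchor. The error of a
consensus anchor is at most the potential, so it drops out of the recursion.
Table~\ref{tab:compare} compares the two proofs.

\begin{table}
\caption{The steps of the two proofs.}\label{tab:compare}
\centering
\begin{tabular}{|l|l|l|}
\hline
Step & Proof in \cite{km} & This proof\\
\hline
Between departures & quoted GT theorem & sum of two inequalities\\
At a departure & four steps, two anchor cases & one bound for any anchor\\
Across departures & two coupled recursions & one maximum recursion\\
Constants & unspecified & explicit\\
\hline
\end{tabular}
\end{table}

\textbf{Our Contribution.}
Theorem~\ref{thm:main} gives all three estimates of \cite[Theorem~1]{km},
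using only textbook facts about smooth convex functions.
Remark~\ref{rem:const} compares our constants with the unspecified ones of
\cite{km}, and App.~\ref{app:tight} shows that they cannot all be absolute.

\section{Problem Statement and Assumptions}

Vectors carry the Euclidean norm, stacks of node vectors the Frobenius norm,
and mixing matrices the operator norm. The matrix $J$ averages over the nodes
present, and a bar over $x$ or $z$ denotes that average.

\begin{assumption}[Functions]\label{as:fun}
Each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, with
$0<\mu_i\le L_i$.
\end{assumption}
Let $\xs$ minimize $F$, let $x_i^*$ minimize $f_i$, and let
$\zeta\ge\max_i\norm{\nabla f_i(\xs)}$. For starting points $x_i^0$, put
$R=\max_i\norm{x_i^0-\xs}$ and
\[
\mu=\min_i\mu_i,\quad L=\max_iL_i,\quad \kappa=\frac L\mu,\quad
\beta=\frac{\kappa-1}{2n},\quad \chi=\max_i\frac{\mu_i}{\mu}.
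\]

\begin{assumption}[Network and departures]\label{as:net}
Nodes $i_1,\dots,i_k$, with $1\le k<n$, leave at times
$0\le t_1\le\dots\le t_k$. Each sends a last message to a neighbor still
present, its \emph{heir}. Between departures the nodes mix with a doubly
stochastic matrix $W$ such that $\norm{W-J}\le\lambda<1$.
\end{assumption}
Simultaneous departures are processed in order, and heirs may be chosen in any
way. Let $\ell_{\max}\in[1,k]$ be the largest number of legacies ever held by
one node, counting those inherited through other legacies. We write
$\gamma=1-\lambda$ and $H=L(1+\ell_{\max})$, the latter being
$\hat L_{\mathrm{loc}}$ in \cite{km}. Fix any positive
$\bar R\ge\max\{R,\zeta/H\}$. This matches the size $R+O(\zeta/H+R)$ given for
$\bar R$ in the appendix of \cite{km}.

\section{The General Algorithm}

\subsection{Rounds and departures}
Node $j$ holds a working function $h_j$, an iterate $x_j$, a tracker $z_j$ and
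a local track $u_j$. At the start, $h_j=f_j$, $u_j=x_j=x_j^0$ and
$z_j=\nabla f_j(x_j^0)$. Bold letters denote stacks over the nodes present.
One round is
\begin{equation}\label{eq:round}
\bx^+=W(\bx-\alpha\bz),\qquad
\bz^+=W\bz+\nabla\mathbf h(\bx^+)-\nabla\mathbf h(\bx),
\end{equation}
together with $u_j^+=u_j-\nabla f_j(u_j)/L_j$. We take
\begin{equation}\label{eq:step}
\alpha=\frac{c\gamma^2}{H}\quad\text{with any }0<c\le\frac1{64},
\qquad\text{and set}\quad
\theta=\frac{\alpha\mu}{2}=\frac{c\,(1-\lambda)^2}{2\kappa(1+\ell_{\max})}.
\end{equation}
After $t_m$ rounds, node $i=i_m$ picks an anchor $y_m$ and forms the legacy
\[
q_m(x)=h_i(y_m)+\inner{\nabla h_i(y_m)}{x-y_m}
+\tfrac{\eta_m}{2}\norm{x-y_m}^2 .
\]
Here $\eta_m$ is $(\mu_i+L_i)/2$ plus the curvatures of the legacies that $i$
has received. Node $i$ is removed, and its heir $a$ sets
\begin{equation}\label{eq:hand}
h_a^+=h_a+q_m,\qquad z_a^+=z_a+z_i+\nabla q_m(x_a)-\nabla h_i(x_i).
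\end{equation}
Let $\Fh_m=\sum_jh_j$ be the objective after $m$ departures, so that
$\Fh_0=F$, and let $\xs_m$ be its minimizer. The \emph{anchor error} is
$\rho_m=\norm{y_m-\xs_{m-1}}$.

\begin{remark}[The hand-off]
Formula \eqref{eq:hand} is the correction derived in the proof of
\cite[Proposition~1]{km}. Line~13 of the pseudocode there is its special case
$y_m=x_i$. For other anchors that line must be read as \eqref{eq:hand}, since
otherwise the tracking identity $\sum_jz_j=\sum_j\nabla h_j(x_j)$ is
permanently off by $\nabla h_i(x_i)-\nabla h_i(y_m)$.
\end{remark}

\subsection{Adaptive anchoring}
Call a gap $t_l-t_{l-1}$, $l\ge2$, \emph{long} if it is at least
$\Delta^\star=\frac2\theta\log8$, and \emph{short} otherwise. Let $p_m$ count
the short gaps with $l\le m$. Node $i=i_m$ compares the certificates
\begin{align*}
\eps_m&=C_m\sqrt n\,\bar R\,(1-\theta)^{t_m/2},
\qquad C_m=8\,(12\chi)^{p_m},\\
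b_m&=\zeta/\mu_i+(1-\mu_i/L_i)^{t_m}\norm{x_i^0-x_i^*},
\end{align*}
and chooses, breaking ties in any way,
\begin{equation}\label{eq:rule}
y_m=\begin{cases}
x_i^{t_m}&\text{if }\eps_m\le b_m\quad\text{(consensus anchor)},\\
u_i^{t_m}&\text{if }b_m\le\eps_m\quad\text{(local anchor)}.
\end{cases}
\end{equation}
The rule of \cite{km} has a third branch, which leaves no legacy. On that
branch $\rho_m$ is undefined, and \cite{km} treats it in a separate corollary.
Their theorem, like ours, concerns runs in which each departure has an anchor.

\section{General Analysis and Main Theoretical Results}

Put $\delta_m=\zeta/\mu+(1-\kappa^{-1})^{t_m}\bar R$. In the notation of
\cite{km}, $\eps_m$ is $\eps(t_m)$ and $\delta_m$ is
$\zeta/\mu+\eps^{\mathrm{loc}}(t_m)$.

\begin{theorem}[Kuruzov--Murzina; proof in App.~\ref{app:thm}]\label{thm:main}
Under Assumptions~\ref{as:fun} and~\ref{as:net}, run
\eqref{eq:round}--\eqref{eq:hand} with $k\beta\le\frac12$. Let $j$ be a
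surviving node and let $T\ge t_k$. For any anchors,
\begin{equation}\label{eq:main}
\norm{x_j^T-\xs}\le4(1-\theta)^{\frac{T-t_k}2}\bar R_k
+\beta\sum_{m=1}^k\rho_m,
\end{equation}
where $\bar R_k=4^{p_k}\big(4\sqrt n\,\bar R+\sum_m\rho_m\big)$.
Under rule \eqref{eq:rule},
\begin{equation}\label{eq:rho}
\rho_m\le\min\{\eps_m,\delta_m\}+\beta\sum_{l<m}\rho_l .
\end{equation}
If in addition all gaps are long, then $C_m=8$ for all $m$, and
\begin{multline}\label{eq:headline}
\norm{x_j^T-\xs}\le96\sqrt n\,\bar R\,(1-\theta)^{\frac{T-t_k}2}\\
+\frac{\kappa-1}{n}\min\Big\{10\sqrt n\,\bar R\,(1-\theta)^{\frac{t_1}2},\
k\Big(\frac\zeta\mu+\bar R\,(1-\kappa^{-1})^{t_1}\Big)\Big\}.
\end{multline}
\end{theorem}

\begin{remark}[Comparison of constants]\label{rem:const}
These are estimates (7)--(9) of \cite{km}, with $\beta$ in place of $2\beta$.
\begin{itemize}
\item The spacing in \cite{km} is $\frac2\theta\log(4C_JC_\Psi^2)$, with
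$C_J\ge1$ and $C_\Psi^2\ge2$. It therefore makes every gap long.
\item The factor $\sqrt n$ in the decaying terms also occurs in the proof in
\cite{km}, which starts from $\psi_0\le C\sqrt n\bar R$. The statement there
absorbs it into the constants.
\item For unspaced departures, the proof in \cite{km} lets the constants,
including the one in $\eps(t_m)$, grow by a factor at every departure, and
summarizes this as $C_J^{m/2}$. Ours grow only at short gaps. Our factor
$12\chi$ is absolute when the $\mu_i$ are equal. The ratio $\chi$ comes from
the term $\zeta/\mu_i$ in $b_m$; Remark~\ref{rem:fixed} gives a variant
without it.
\end{itemize}
\end{remark}

The proof follows a single number. For a state reached after $m$ departures,
put
\begin{equation}\label{eq:pot}
\begin{gathered}
G=\Fh_m(\bar x)-\min\Fh_m,\qquad D=\norm{\bx-J\bx},\qquad
Z=\frac{2\alpha}{\gamma}\norm{\bz},\\
\nu=D+Z,\qquad \phi=3\sqrt{G/H+\nu^2}.
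\end{gathered}
\end{equation}
The potential $\phi$ bounds the distance from every iterate to $\xs_m$. A
round multiplies it by at most $1-\theta$, and the $m$-th departure raises it
to at most $4\max\{\phi,\rho_m\}$ (Lemma~\ref{lem:pot}). Meanwhile each
departure moves the minimizer by at most $\beta\rho_m$ (Lemma~\ref{lem:sur}).

\section{Conclusion}

The strongly convex guarantee for Legacy-GT follows from two estimates on the
potential \eqref{eq:pot}, one for a round and one for a departure. Neither
depends on how anchors are chosen, so both apply to other anchor rules. We
have not revisited the other results of \cite{km}, such as the convex case and
the lower bound.

\appendix

\section{Proofs for the Main Theoretical Results}

\subsection{Technical lemmas}
Both lemmas hold under the hypotheses of Theorem~\ref{thm:main}, for arbitrary
anchors. A superscript $+$ marks a quantity after one round or one departure.

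\begin{lemma}[Surrogates; proof in App.~\ref{app:lem}]\label{lem:sur}
At all times $\sum_jz_j=\sum_j\nabla h_j(x_j)$. Every $h_j$ and $q_m$ is
$H$-smooth, every $\Fh_m$ is $n\mu$-strongly convex, and
\begin{equation}\label{eq:sur}
|\Fh_m(x)-\Fh_{m-1}(x)|\le\tfrac L4\norm{x-y_m}^2,\qquad
\norm{\xs_m-\xs_{m-1}}\le\beta\rho_m .
\end{equation}
\end{lemma}

\begin{lemma}[Potential; proof in App.~\ref{app:lem}]\label{lem:pot}
The potential \eqref{eq:pot} has the following properties.
\begin{itemize}
\item[(a)] Every iterate is within $\phi$ of the current minimizer $\xs_m$.
Initially $\phi\le4\sqrt n\,\bar R$.
\item[(b)] A round gives $\phi^+\le(1-\theta)\phi$.
\item[(c)] The $m$-th departure gives $\phi^+\le4\max\{\phi,\rho_m\}$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
Put $B_m=\beta\sum_{l\le m}\rho_l$, so that $\norm{\xs_m-\xs}\le B_m$ by
\eqref{eq:sur}. Let $\phi_m$ be the potential just before departure $m$.
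Lemma~\ref{lem:pot} gives $\phi_1\le\eps_1/2\le4\sqrt n\,\bar R$ and
\begin{equation}\label{eq:rec}
\phi_m\le A_m\max\{\phi_{m-1},\rho_{m-1}\},\qquad
A_m=4(1-\theta)^{t_m-t_{m-1}}.
\end{equation}
A long gap has $\eps_m/\eps_{m-1}=(1-\theta)^{(t_m-t_{m-1})/2}\le\frac18$. For
a short gap this ratio has the extra factor $12\chi$. Hence
\begin{equation}\label{eq:A}
A_m\le\frac{\eps_m}{2\eps_{m-1}}\le1\quad\text{(long gap)},\qquad
A_m\le\frac{\eps_m}{3\chi\,\eps_{m-1}}\quad\text{(short gap)}.
\end{equation}

\medskip\noindent\textbf{Proof of \eqref{eq:main}.}
Since $A_m\le4$ always and $A_m\le1$ for long gaps, \eqref{eq:rec} gives
$\max\{\phi_k,\rho_k\}\le\bar R_k$. By Lemma~\ref{lem:pot},
$\norm{x_j^T-\xs_k}\le4(1-\theta)^{T-t_k}\bar R_k$. Now add
$\norm{\xs_k-\xs}\le B_k$.

\medskip\noindent\textbf{Proof of \eqref{eq:rho} for a local anchor.}
Let $i=i_m$. The local gradient step is $(1-\mu_i/L_i)$-Lipschitz. It fixes
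$x_i^*$, which is within $\zeta/\mu_i$ of $\xs$, so
$\norm{y_m-\xs}\le b_m\le\eps_m$. It moves $\xs$ by at most $\zeta/L_i$, so
\[
\norm{u_i^+-\xs}\le(1-\mu_i/L_i)\norm{u_i-\xs}+\zeta/L_i ,
\]
and iterating gives $\norm{y_m-\xs}\le\delta_m$. Now add
$\norm{\xs_{m-1}-\xs}\le B_{m-1}$.

\medskip\noindent\textbf{Proof of \eqref{eq:rho} for a consensus anchor.}
Here $\rho_m\le\phi_m$ by Lemma~\ref{lem:pot}(a). Also
$\eps_m\le b_m\le2\delta_m$, because $\norm{x_i^0-x_i^*}\le R+\zeta/\mu$. So
it suffices to show that
\begin{equation}\label{eq:goal}
\phi_m\le\eps_m/2+B_{m-1}.
\end{equation}
Follow \eqref{eq:rec} backwards, noting that at a consensus anchor the maximum
equals the potential. If we reach $\phi_1$, then
$\phi_m\le A_m\cdots A_2\,\phi_1\le\eps_m/2$ by \eqref{eq:A}. Otherwise we stop
at a local anchor $l<m$, and
\[
\phi_m\le P\rho_l\le P\eps_l+PB_{m-1},\qquad P=A_m\cdots A_{l+1}.
\]
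By \eqref{eq:A}, $P\eps_l\le\eps_m/2$. It remains to see that $P\le1$, which
is clear if all gaps between $l$ and $m$ are long. If one is short,
\eqref{eq:A} gives $P\le\eps_m/(3\chi\eps_l)$. The choice made at $l$ implies
$\eps_l\ge b_l\ge\zeta/(\chi\mu)$. The choice made at $m$, together with
$\theta\le1/\kappa$ and $C_m\ge8$, implies
$\eps_m\le2\delta_m\le2\zeta/\mu+\eps_m/4$, so $\eps_m\le3\zeta/\mu$. Thus
$P\le1$, and \eqref{eq:goal} follows.

\medskip\noindent\textbf{Proof of \eqref{eq:headline}.}
Sum \eqref{eq:rho} over $m$. Using $k\beta\le\frac12$ and
$\eps_m\le\eps_{m-1}/8$, we get
\[
\sum_m\rho_m\le2\sum_m\min\{\eps_m,\delta_m\}
\le2\min\big\{10\sqrt n\,\bar R\,(1-\theta)^{t_1/2},\ k\delta_1\big\}.
\]
In particular $\bar R_k\le24\sqrt n\,\bar R$. Insert both bounds into
\eqref{eq:main}. \hfill$\blacksquare$

\begin{remark}[A fixed certificate]\label{rem:fixed}
Suppose the rule uses $C_m=8$ whatever the gaps. Then a short gap has
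$A_m\le8\cdot\eps_m/(2\eps_{m-1})\le8$, which is the long-gap bound of
\eqref{eq:A} times $8$. The argument for long gaps then gives \eqref{eq:rho}
with its right side multiplied by $8^{p_m}$.
\end{remark}

\subsection{Proofs of the lemmas}\label{app:lem}
Besides the descent lemma, we use that a $\sigma$-strongly convex,
$\Lambda$-smooth function $f$ with minimizer $v$ satisfies
\begin{equation}\label{eq:std}
\max\Big\{\frac\sigma2\norm{x-v}^2,\ \frac{\norm{\nabla f(x)}^2}{2\Lambda}\Big\}
\le f(x)-f(v)\le\frac{\norm{\nabla f(x)}^2}{2\sigma}.
\end{equation}
We also use that a function with curvature in $[-\omega,\omega]$ has an
$\omega$-Lipschitz gradient (bound the Hessian, after mollifying if needed).
Applied to $\frac12\norm{\cdot}^2-f_i/L_i$, this gives the Lipschitz constant
of the local step used above.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:sur}.}
The identity holds initially, and both \eqref{eq:round} and \eqref{eq:hand}
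change its two sides equally. Each original node contributes curvature in
$[\mu,L]$ to exactly one working function, which gives the smoothness and
strong convexity claims.

In $r=\Fh_m-\Fh_{m-1}=q_m-h_{i_m}$ the inherited curvatures cancel, so $r$ has
curvature in $[-\frac{L-\mu}2,\frac{L-\mu}2]$. Since $r$ and $\nabla r$ vanish
at $y_m$, the first bound in \eqref{eq:sur} follows. For the second,
\eqref{eq:std} gives
\[
n\mu\norm{\xs_m-\xs_{m-1}}\le\norm{\nabla\Fh_m(\xs_{m-1})}
=\norm{\nabla r(\xs_{m-1})}\le\tfrac{L-\mu}2\,\rho_m .
\tag*{$\blacksquare$}
\]

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:pot}(a).}
Since $k(\kappa-1)\le n$ and $1\le k<n$,
\[
H/\mu\le(k+1)(\kappa-1)+(k+1)\le3n .
\]
So \eqref{eq:std} gives $\norm{\bar x-\xs_m}^2\le2G/(n\mu)\le6G/H$. By
Cauchy--Schwarz, $\norm{x_j-\xs_m}\le\sqrt{6G/H}+\nu\le\phi$.

Initially $G\le nLR^2/2\le nH\bar R^2/2$ and $D\le\sqrt n\,\bar R$. Also
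$\norm{z_j}\le\zeta+LR\le2H\bar R$, so $Z\le\sqrt n\,\bar R/16$. Hence
$\phi^2\le9\big(\frac12+(\frac{17}{16})^2\big)n\bar R^2\le16n\bar R^2$.
\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:pot}(b).}
Let $N$ nodes be present and put $s=\alpha\norm{J\bz}=\alpha\sqrt N\norm{\bar z}$.
The matrix $W-\gamma J$ acts as $\lambda I$ on constant vectors and as $W-J$
on their orthogonal complement, and it preserves both subspaces. Hence
$\norm{W\bz}\le\lambda\norm{\bz}+\gamma\norm{J\bz}$. Moreover,
$\norm{\bx^+-\bx}\le2D+\alpha\norm{\bz}\le2\nu$. So \eqref{eq:round} gives
\[
D^+\le\lambda D+\frac\gamma2Z,\qquad
Z^+\le\lambda Z+2s+\frac{4\alpha H}{\gamma}\,\nu .
\]
Adding these and using $\alpha H\le\gamma^2/64$, we get
$\nu^+\le(1-\frac\gamma4)\nu+2s$. By convexity of the square,
\begin{equation}\label{eq:one}
(\nu^+)^2\le\Big(1-\frac\gamma4\Big)\nu^2+\frac{16}{\gamma}s^2 .
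\end{equation}

Next, $\bar x^+=\bar x-\alpha\bar z$, and $\Fh_m$ is $NH$-smooth. With
$g=\nabla\Fh_m(\bar x)/N$, the descent lemma gives
\begin{align*}
G^+&\le G-\alpha N\inner{g}{\bar z}+\frac H2s^2\\
&=G-\frac{\alpha N}2\norm{g}^2+\frac{\alpha N}2\norm{g-\bar z}^2
-\frac{1-\alpha H}{2\alpha}s^2 .
\end{align*}
Here $N\norm g^2\ge2n\mu G/N\ge2\mu G$ by \eqref{eq:std}. The tracking
identity gives $g-\bar z=\frac1N\sum_j(\nabla h_j(\bar x)-\nabla h_j(x_j))$,
so $N\norm{g-\bar z}^2\le H^2\nu^2$. Finally,
$\frac{1-\alpha H}{2\alpha H}\ge\frac1{4\alpha H}\ge\frac{16}\gamma$.
Therefore
\begin{equation}\label{eq:two}
\frac{G^+}H\le(1-\alpha\mu)\frac GH+\frac{\alpha H}2\nu^2-\frac{16}\gamma s^2 .
\end{equation}
Add \eqref{eq:one} and \eqref{eq:two}. The terms in $s$ cancel, and
$\frac\gamma4-\frac{\alpha H}2\ge\alpha H\ge\alpha\mu=2\theta$. Thus
$(\phi^+)^2\le(1-2\theta)\phi^2\le(1-\theta)^2\phi^2$. \hfill$\blacksquare$

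\medskip\noindent\textbf{Proof of Lemma~\ref{lem:pot}(c).}
Let node $i$ leave a network of $N\ge2$ nodes, and put
$M=\max\{\phi,\rho_m\}$. By (a) and \eqref{eq:sur}, the iterates, their new
mean $\bar x^+$ and the new minimizer $\xs_m$ all lie within $M$ of
$\xs_{m-1}$. Hence they all lie within $2M$ of $y_m$.

The maps $\nabla q_m$ and $\nabla h_i$ are $H$-Lipschitz and agree at $y_m$,
so \eqref{eq:hand} gives $\norm{\bz^+}\le\sqrt2\norm{\bz}+4HM$. Deleting a
node does not increase $D$, because the mean minimizes the sum of squared
distances. Since $\nu\le M/3$,
\[
\nu^+\le\sqrt2\,\nu+M/8\le\tfrac23M .
\]

By \eqref{eq:std}, the function $(\Fh_{m-1}-\min\Fh_{m-1})^{1/2}$ is
$\sqrt{NH/2}$-Lipschitz. The mean moves by
$\norm{x_i-\bar x}/(N-1)\le\nu\sqrt{2/N}$. Hence
\[
\Fh_{m-1}(\bar x^+)-\Fh_{m-1}(\xs_m)\le\big(\sqrt G+\sqrt H\nu\big)^2
\le\tfrac29HM^2 .
\]
Replacing $\Fh_{m-1}$ by $\Fh_m$ turns the left side into $G^+$. By
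\eqref{eq:sur}, this changes it by at most $2\cdot\frac L4(2M)^2\le HM^2$,
since $H\ge2L$. So
$(\phi^+)^2\le9\big(\frac29+1+\frac49\big)M^2=15M^2$. \hfill$\blacksquare$

\subsection{Comments on the constants}\label{app:tight}
The following two examples are not needed for the proof. In both, $n$ is
large, $d=1$, $c=1/64$, $x_j^0=0$, and $f_j(x)=\frac12(x-c_j)^2$ with
$c_j\in\{0,1\}$ and $\mu_j=L_j=1$. Thus $\beta=0$, legacies are exact, and we
may take $\zeta=\bar R=1$.

\medskip\noindent\textbf{The decaying term needs a power of $n$.}
Let a single node leave at time $0$, and let the survivors mix on a
bounded-degree expander, so that $\theta$ does not depend on $n$. Set $c_j=1$
exactly on the $\lfloor n/2\rfloor$ survivors farthest from survivor $1$. Then
$\xs\ge\frac13$ and $\rho_1\le1$, while $x_1^T=0$ for $\Omega(\log n)$ rounds.
So the first terms of \eqref{eq:main} and \eqref{eq:headline} must carry a
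factor $n^{\Omega(1)}$.

\medskip\noindent\textbf{Without spacing, $C_k$ must grow exponentially.}
This example uses simultaneous departures and non-Metropolis weights, as
Assumption~\ref{as:net} permits. Set $c_j=1$ only for $j=1$, so $\xs=1/n$.
Initially all iterates vanish, one node $p$ has $z_p=-1$, and all other
trackers vanish.

In any such state, pick two further nodes $v,v'$ holding no legacies, and call
the remaining $K$ nodes the bulk. Let $W$ be symmetric, with weight $\frac12$
between $p$ and each of $v,v'$, weight $\frac1{2K}$ between each of $v,v'$ and
each bulk node, all bulk--bulk entries equal to $(K-1)/K^2$, and zeros
elsewhere. It has rank at most three, and its nonzero eigenvalues tend to $1$
and $\pm1/\sqrt2$ as $K\to\infty$, so $\lambda=\frac34$ is admissible. After
one round, $v$ and $v'$ have iterate $\alpha/2$ and tracker $(\alpha-1)/2$,
and all other iterates and trackers vanish. Let both leave, with a common heir
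in the bulk that holds no legacies. By \eqref{eq:hand} the starting state
recurs, with the heir in the role of $p$.

Repeat this $\lfloor n/4\rfloor$ times. Then $\ell_{\max}=2$, so $\theta$ does
not depend on $n$, and $t_k=k/2$. The last anchor is $0$, $1$ or $\alpha/2$,
so $\rho_k\ge1/n$. Hence \eqref{eq:rho} forces
$C_k\ge n^{-3/2}(1-\theta)^{-k/4}=e^{\Omega(k)}$.

\end{document}
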